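# Information Relaxations, Gradient Penalties, and Inexact Value Functions

Claude

*Autonomous unpublished manuscript*

Gradient penalties turn perfect information bounds for convex stochastic dynamic programs (DPs) into convex optimization problems. Brown and Smith (2014) proved guarantees for these penalties when they are built from the exact value functions of a convex DP. We extend those guarantees to inexact value functions. We consider finite-horizon convex DPs with exogenous uncertainty, compact constraints, bounded rewards and relatively complete recourse, together with concave Lipschitz approximations. Linearizing along a policy, as in the original construction, turns out to be unstable: an arbitrarily small approximation error can leave a fixed duality gap, whichever policy is used. We instead choose the points of linearization by a forward recursion that need not follow any trajectory. The resulting gap is at most the sum of the expected oscillations of the approximation errors. For any concave supersolution of the Bellman equation, the inner problem is almost surely at least as tight as the supersolution's own bound. A localized version requires accuracy only near the trajectories of a near-optimal policy, which is not enough for the usual nonlinear penalty. The constants in our main gap bound are sharp. A simulation version uses arbitrary supergradients and $N$ draws per period, remains exactly dual feasible, and adds a dimension-free error of order $N^{-1/2}$ per period. We apply the results to reoptimized Lagrangian relaxations in network revenue management.

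*Subject classifications:* dynamic programming; information relaxations; convex optimization; network revenue management.

## 1. Introduction

Many stochastic dynamic programs are too large to solve and are managed with heuristics. Simulation shows how well a heuristic performs, but not how much is left to gain. The information relaxation approach of Brown, Smith, and Sun (2010; hereafter BSS) supplies the missing upper bound. The decision maker (DM) is shown the future and charged a penalty for using it. If the penalty costs nonanticipative policies nothing on average, then the mean value of the resulting deterministic *inner problems* bounds the optimal value.

Penalties are usually built from approximate value functions, and this can destroy the convexity of the inner problems. Brown and Smith (2014; hereafter BS14) restore convexity by linearizing the approximations along a policy. Their main result, Proposition 3.2, says that these *gradient penalties* are always dual feasible. With the optimal value functions, some selection of gradients gives a tight bound. With the optimal value functions of a convex relaxed model, some selection improves on that model's bound.

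The last two guarantees require functions that solve a convex DP exactly. Functions obtained from regression, limited lookahead or reoptimization generally do not. BS14 meet this difficulty in both of their applications. They note in particular that they have no guarantee for their reoptimized penalty (§4.3), and they ask for ways of finding gradients that do not rely on problem structure (§6).

In this paper, we remove the exactness requirement, under the assumptions of §2. This calls for a different construction, because linearization along a policy is not stable (Proposition 3.1). We let each period choose its own point of linearization, paying for the state at the prices set in the preceding period. Our main result, Theorem 3.1, bounds the gap of the resulting *anchored* penalty in terms of the approximation error or the Bellman residual. For example, if every value function is accurate to within $\epsilon$ on the feasible states, the gap over $T$ periods is at most $2T\epsilon$. The theorem also covers approximations that are accurate only near a good policy. Theorem 3.2 gives a version that needs neither exact expectations nor a careful selection of gradients.

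After reviewing the literature, we set out the model in §2 and develop the theory in §3. Section 4 treats network revenue management, §5 shows that the bounds are sharp, and §6 concludes. Longer proofs are in the appendix.

### 1.1. Literature Review

The closest earlier result is Proposition 3.2 of BS14; Brown and Smith (2022) survey the area. Linear penalties go back to the nonanticipativity multipliers of Rockafellar and Wets (1976). Pennanen and Perkkiö (2018) give general conditions for optimal multipliers to exist and characterize them by a conjugate recursion. These results concern exact solutions. Daryalal et al. (2020) optimize linear penalties over a parametric family, whereas we take an approximation as given.

For the nonlinear penalty, global guarantees of the kind we seek are known. Gyurkó et al. (2011) express its bound in terms of Bellman residuals. Desai et al. (2013), Brown and Haugh (2017) and Chen et al. (2020) show that it improves on supersolution bounds. The inner problems in these results are generally nonconvex. We obtain such guarantees with convex inner problems, along with local guarantees that the nonlinear penalty lacks.

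Without localization, our recursion can be read as a one-step lookahead policy for the Fenchel dual of the Bellman equation. Dual recursions underlie the methods of Leclère et al. (2020) and Guigues et al. (2019); see also Álvarez et al. (2026). The methods in the first two papers build cutting-plane models of the dual value functions. We use only the given primal approximations, along one sample path. Our telescoping argument is a dual counterpart of the usual analysis of greedy policies (Singh and Yee 1994).

The simulation version combines conditional sampling (Shapiro 2003) with dual averaging (Nesterov 2009, Xiao 2010). Lan et al. (2012) use averaged linearizations to bound static stochastic programs. Lan and Zhou (2021) pass approximate gradients between stages in a nested scheme whose cost is exponential in the horizon. To our knowledge, the guarantees below have not previously been established for gradient penalties.

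## 2. The Basic Framework

### 2.1. The Primal Problem

Periods are indexed by $t=0,\dots,T$. A scenario is a sequence $(\xi_1,\dots,\xi_T)$ of random elements of Polish spaces. Their joint distribution is arbitrary and is not affected by the DM. We let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$ and write $\mathbb E_t$ for integration against the conditional distribution given $\mathcal F_t$.

States and actions are finite-dimensional vectors. In state $x_t$, the DM chooses an action $a_t$ with $(x_t,a_t)\in Z_t$, earns $r_t(x_t,a_t)$, and moves to $x_{t+1}=F_t(x_t,a_t)$. Let $X_t$ be the projection of $Z_t$ on the state coordinates, with $X_0=\{x_0\}$. We assume the following throughout.

**(A1)** $Z_t$, $r_t$ and $F_t$ are jointly Borel and depend on the scenario only through $\xi_1,\dots,\xi_t$.

**(A2)** $Z_t$ is nonempty, compact and convex, $r_t$ is concave and upper semicontinuous on $Z_t$, and $F_t$ is affine. The sets, rewards and coefficients are bounded uniformly over scenarios.

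**(A3)** $F_t(Z_t)\subseteq X_{t+1}$ in every scenario, for $t<T$.

Thus $x_{t+1}$ is a post-decision state, known in period $t$. Taking $x_{t+1}=(a_0,\dots,a_t)$ gives the formulation of BS14.

We write $r(\mathbf a)$ for the total reward of an action sequence. A policy $\alpha$ is *nonanticipative* if its period-$t$ action is $\mathcal F_t$-measurable, and its value is $J(\alpha)=\mathbb E[r(\alpha)]$. Define
$$
(\mathcal T_tW)(x)=\max_{a:\,(x,a)\in Z_t}\{r_t(x,a)+\mathbb E_t[W(F_t(x,a))]\}.
$$
The value functions are $V_{T+1}=0$ and $V_t=\mathcal T_tV_{t+1}$. Each is bounded, concave and upper semicontinuous on $X_t$, and $V_0$ is the best value of a feasible nonanticipative policy.

A *concave approximation* consists of a number $\hat V_0$, functions $\hat V_1,\dots,\hat V_T$, and $\hat V_{T+1}=0$. Each $\hat V_t$ is $\mathcal F_t$-measurable and is concave and Lipschitz on the whole state space. Its Lipschitz constant and its value at the origin are bounded over scenarios. (A concave Lipschitz function on $X_t$ can always be extended in this way.) We write $\partial\hat V_t$ for the set of supergradients. The *Bellman residual* is
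$$
\rho_t=\mathcal T_t\hat V_{t+1}-\hat V_t\quad\text{on }X_t .
$$
The approximation is a *supersolution* if every $\rho_t\le0$, in which case $\hat V_0\ge V_0$.

### 2.2. Duality Results

A penalty $\pi(\mathbf a)$ is *dual feasible with no slack* if $\mathbb E[\pi(\alpha)]=0$ for every feasible nonanticipative policy $\alpha$. The inner problem and the dual bound are
$$
\mathcal I=\max_{\mathbf a\text{ feasible}}\{r(\mathbf a)-\pi(\mathbf a)\},\qquad U=\mathbb E[\mathcal I].
$$
For such a penalty, $J(\alpha)=\mathbb E[r(\alpha)-\pi(\alpha)]\le U$. Hence $V_0\le U$, which is the weak duality result of BSS.

### 2.3. Penalties

Given $\mathcal F_{t+1}$-measurable functions $\ell_{t+1}$ and their means $\bar\ell_{t+1}=\mathbb E_t\ell_{t+1}$, let
$$
\pi(\mathbf a)=\sum_{t=0}^{T-1}\{\ell_{t+1}(x_{t+1})-\bar\ell_{t+1}(x_{t+1})\}.\tag{1}
$$
Under a nonanticipative policy $x_{t+1}$ is $\mathcal F_t$-measurable, so each term has mean zero. The choice $\ell_t=\hat V_t$ gives the *nonlinear penalty* of BSS. A gradient penalty uses tangent planes,
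$$
\ell_{t+1}(x)=\hat V_{t+1}(y_t)+\delta_t^\top(x-y_t),\qquad \delta_t\in\partial\hat V_{t+1}(y_t),\tag{2}
$$
where $y_t$ is $\mathcal F_t$-measurable. The penalty is then affine in the actions, and the inner problem is convex. In BS14, $y_0,y_1,\dots$ are the successive states of one nonanticipative policy.

## 3. Gradient Penalties with Inexact Value Functions

### 3.1. Linearizing Along a Policy

We first show that the guarantees of BS14 do not survive small errors, even if the policy is chosen in the best possible way.

**Proposition 3.1.** *For every $\epsilon>0$, there is a convex DP with $T=2$, rewards in $[-2,0]$ and $V_0=0$ that has a differentiable concave supersolution with these properties:*

(i) $0\le\hat V_t-V_t\le5\epsilon$ *for all $t$.*

(ii) *The gradient penalty along any nonanticipative policy, feasible or not, has $U\ge1/4$.*

*Proof.* The only decision is $a\in[-1,1]$ in period 0, and $x_1=x_2=a$. Let $\xi_1,\xi_2$ be independent fair signs. The only reward is $r_2(x)=-(1+\xi_2)|x|$. Thus $V_2=r_2$, $V_1(x)=-|x|$ and $V_0=0$.

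Let $h(v)=v^2/(2\epsilon)$ for $|v|\le\epsilon$ and $h(v)=|v|-\epsilon/2$ otherwise. Take
$$
\hat V_2(x)=(1+\xi_2)\bigl(\epsilon-h(x-\epsilon\xi_1)\bigr),\qquad \hat V_1(x)=2\epsilon-h(x),\qquad \hat V_0=2\epsilon .
$$
The function $h$ is convex and 1-Lipschitz, with $|v|-\epsilon/2\le h(v)\le|v|$. These facts give (i) and the supersolution inequalities.

A policy linearizes both functions at the same deterministic point $y$. Since $\hat V_1$ is not random, the penalty is
$$
\pi(a)=\pi(0)-\xi_2\,s\,a,\qquad s=h'(y-\epsilon\xi_1),
$$
and $\mathbb E[\pi(0)]=0$. The quantity $\mathcal I+\pi(0)$ is always nonnegative, and it equals $|s|$ when $\xi_2=-1$. Whatever $y$ is, $|s|=1$ for at least one value of $\xi_1$. Hence $U\ge1/4$. □

The appropriate point for $\hat V_2$ is $\epsilon\xi_1$. A policy has already fixed its state before $\xi_1$ is observed, so it cannot use this point.

### 3.2. Anchored Gradient Penalties

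We now allow the state to be chosen again in each period. Fix a concave approximation, a feasible nonanticipative *reference policy* $\hat\alpha$ with trajectory $\hat z_t=(\hat x_t,\hat a_t)$, and a number $\theta\in(0,1]$. Shrink the feasible sets toward this trajectory:
$$
Z_t^\theta=(1-\theta)\hat z_t+\theta Z_t,\qquad X_t^\theta=(1-\theta)\hat x_t+\theta X_t .
$$
Then $Z_t^\theta\subseteq Z_t$, the projection of $Z^\theta_t$ is $X_t^\theta$, and $F_t(Z_t^\theta)\subseteq X_{t+1}^\theta$. When $\theta=1$, the reference policy plays no role.

Start with $\ell_0=\hat V_0$, and take two steps for each $t=0,\dots,T$.

1. Choose an $\mathcal F_t$-measurable *anchor* $z_t=(u_t,b_t)$ that solves
$$
\max_{(x,a)\in Z_t^\theta}\{r_t(x,a)+\mathbb E_t[\hat V_{t+1}(F_t(x,a))]-\ell_t(x)\},\tag{3}
$$
and set $y_t=F_t(z_t)$.

2. Choose an $\mathcal F_{t+1}$-measurable $\delta_t\in\partial\hat V_{t+1}(y_t)$, defining $\ell_{t+1}$ by (2), such that $z_t$ also maximizes
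$$
q_t(x,a)=r_t(x,a)+\bar\ell_{t+1}(F_t(x,a))-\ell_t(x)\tag{4}
$$
over $Z_t^\theta$. In the last period, $\ell_{T+1}=\bar\ell_{T+1}=0$.

We call the resulting penalty (1) an *anchored gradient penalty*. The state $u_{t+1}$ of the next anchor need not equal $y_t$, so the anchors need not form a trajectory. Only the plane $\ell_{t+1}$ passes from one period to the next. Step 2 plays the role of the consistency condition of BS14, but it can be met for any concave approximation.

**Lemma 3.1.** *Problem (3) has a measurable solution. For every such solution there is a bounded $\delta_t$ that satisfies step 2 almost surely. If $\hat V_{t+1}$ is differentiable, its gradient at $y_t$ does so.*

*Proof.* See Appendix A.1. □

We measure errors in two ways. Write $\operatorname{osc}_S g=\sup_S g-\inf_S g$, and for $t=1,\dots,T$ let
$$
\varepsilon_t=\operatorname{osc}_{X_t^\theta}(\hat V_t-V_t),\qquad
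e_t=\sup_{x\in X_t^\theta}\{V_t(x)-V_t(y_{t-1})-\delta_{t-1}^\top(x-y_{t-1})\}.\tag{5}
$$
The first is the error in values, ignoring additive constants. The second is the amount by which $\delta_{t-1}$ fails to be a supergradient of the true value function on $X_t^\theta$.

**Theorem 3.1.** *Assume (A1)–(A3). Let $\pi$ be an anchored gradient penalty for a concave approximation $\hat V$, a reference policy $\hat\alpha$ and $\theta\in(0,1]$.*

(i) Feasibility. *The penalty is affine in the actions and dual feasible with no slack.*

(ii) Near-optimality. *We have $e_t\le\varepsilon_t$ and*
$$
0\le U-V_0\le\frac{1-\theta}{\theta}\bigl(V_0-J(\hat\alpha)\bigr)+\frac1\theta\sum_{t=1}^T\mathbb E[e_t].\tag{6}
$$

(iii) Improving other bounds. *Almost surely,*
$$
\theta\,\mathcal I+(1-\theta)\bigl(r(\hat\alpha)-\pi(\hat\alpha)\bigr)\le\hat V_0+\sum_{t=0}^T\rho_t(u_t).\tag{7}
$$
*In particular, if $\theta=1$ and $\hat V$ is a supersolution, then $\mathcal I\le\hat V_0$ almost surely.*

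*Proof.* See Appendix A.2. □

The idea is simplest when $\theta=1$. The penalized reward is $\hat V_0+\sum_t q_t$, and we may bound it by maximizing each $q_t$ separately. Step 2 places the maximum at the anchor. There the outgoing plane touches $\hat V_{t+1}$, while the incoming plane lies above $\hat V_t$. The maximum is therefore at most the residual at the anchor.

Under our regularity assumptions, the optimality and improvement guarantees of BS14 are special cases. If $\hat V=V$ and $\theta=1$, then (iii) and weak duality give $\mathcal I=V_0$ almost surely. One may then take the anchors along an optimal policy, which recovers the penalty of BS14. If $\hat V$ solves a convex relaxation of a possibly nonconvex DP, we apply (iii) to the relaxation. The inner problem of the original DP is no larger, so it is at most $\hat V_0$.

The theorem also gives three guarantees that are not available in BS14.

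- *Stability.* Suppose $\theta=1$ and $|\hat V_t-V_t|\le\epsilon$ on $X_t$ for $t\ge1$. Then $\hat V_0+\rho_0\le V_0+\epsilon$, $\rho_T\le\epsilon$, and the other residuals are at most $2\epsilon$. So $\mathcal I\le V_0+2T\epsilon$ almost surely. In the example of Proposition 3.1, anchoring gives $\mathcal I\le2\epsilon$.

- *Second-order errors.* Suppose $V_t$ is $\mu$-strongly concave and $\delta_{t-1}$ is within $\eta$ of a supergradient of $V_t$ at $y_{t-1}$. Then $e_t\le\sup_{d\ge0}(\eta d-\mu d^2/2)=\eta^2/(2\mu)$.

- *Locality.* The right side of (6) is controlled by the errors on $X_t^\theta$ alone. An approximation fitted near the trajectories of a good policy may be arbitrarily poor elsewhere. The nonlinear penalty has no such guarantee (§5.3).

### 3.3. Greedy Reference Policies

The heuristic to be evaluated is often *greedy*, meaning that $\hat a_t$ attains $(\mathcal T_t\hat V_{t+1})(\hat x_t)$. In this case local information controls the whole gap.

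**Corollary 3.1.** *In Theorem 3.1, suppose that $\hat\alpha$ is greedy for $\hat V$. Then*
$$
U-J(\hat\alpha)\le\frac1\theta\sum_{t=1}^T\mathbb E\bigl[\operatorname{osc}_{X_t^\theta}\rho_t\bigr]
\qquad\text{and}\qquad
U-V_0\le\frac1{\theta^2}\sum_{t=1}^T\mathbb E[\varepsilon_t].
$$

*Proof.* See Appendix A.3. □

The first inequality makes no reference to the unknown value functions. If the residual is nearly constant around the heuristic's own trajectories, the dual bound certifies that the heuristic is nearly optimal.

### 3.4. Simulation and Arbitrary Gradients

The construction so far needs conditional expectations and, at kinks, a suitable gradient. We can dispense with both. Suppose we can sample $\xi_{t+1}$ given $\xi_1,\dots,\xi_t$. Suppose also that a Borel *oracle*, given a state $y$ and a history $\xi_1,\dots,\xi_t$, returns a value $\hat V_t(y)$ and a slope of Euclidean norm at most $L_t$. The values must be uniformly bounded on bounded sets, but need not be concave. Let $D_t$ bound the diameter of $X_t$, with $L_t,D_t>0$.

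Fix $N\ge1$ and start with $\ell_0=\hat V_0$. In each period $t<T$, proceed as follows.

1. Draw $K$ uniformly from $\{1,\dots,N\}$. Form a list $\xi^1,\dots,\xi^N$ with the actual $\xi_{t+1}$ in position $K$ and independent conditional draws elsewhere.

2. Let $\phi(x,a)=r_t(x,a)-\ell_t(x)$ and $s=\theta D_{t+1}/(L_{t+1}\sqrt N)$. For $k=1,\dots,N$, let $z^k$ be a measurably chosen maximizer over $Z_t^\theta$ of
$$
k\phi(z)+\sum_{j<k}\ell^j(F_t(z))-\frac1{2s}\|F_t(z)-\hat x_{t+1}\|^2.\tag{8}
$$
Query the oracle at $y^k=F_t(z^k)$, with $\xi^k$ as the next outcome. Let $\ell^k$ be the affine function with the returned value at $y^k$ and the returned slope $\delta^k$. This step makes no use of $K$.

3. Set $\ell_{t+1}=\ell^K$ and $\bar\ell_{t+1}=N^{-1}\sum_k\ell^k$. Record $z_t=(u_t,b_t)=z^K$, $y_t=y^K$ and $\delta_t=\delta^K$.

In period $T$, take $z_T$ as in (3). The penalty is again (1), with this new meaning of $\bar\ell_{t+1}$, and $e_t$ is again defined by (5). Expectations now include the auxiliary draws.

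**Theorem 3.2.** *Assume (A1)–(A3), and let $\kappa=N^{-1/2}\sum_{t=1}^TL_tD_t$.*

(i) Feasibility. *For every oracle and every $N$, the penalty is affine in the actions and dual feasible with no slack.*

(ii) Near-optimality. *For every oracle, (6) holds with $\kappa$ added to its right side.*

(iii) Improving other bounds. *Suppose $\hat V$ is a concave approximation and the slopes are arbitrary supergradients. Then $e_t\le\varepsilon_t$ and*
$$
\theta U+(1-\theta)J(\hat\alpha)\le\hat V_0+\sum_{t=0}^T\mathbb E[\rho_t(u_t)]+\theta\kappa .
$$

*Proof.* See Appendix A.4. □

Each scenario requires $NT$ oracle calls, $NT$ deterministic one-period convex problems, and one inner problem. With exact value functions and $\theta=1$, BS14 show that *some* gradient selection is tight. Theorem 3.2 shows that *every* rule for selecting supergradients comes within $\kappa$.

Part (ii) also applies to gradients of nonconcave approximations. If each slope is within $\eta$ of a supergradient of $V_t$ at the query point, then $e_t\le\theta D_t\eta$.

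## 4. Example: Network Revenue Management

We use the model of Topaloglu (2009), as presented in §4 of BS14. The state is the vector of remaining leg capacities, and $X_t$ is the box between zero and the initial capacities for $t\ge1$. A request for itinerary $i$ offers a fare and consumes an integer vector $\mathbf f_i\ge0$. We allow a fraction $a\in[0,1]$ of a request to be accepted whenever $\mathbf f_ia\le x$. This gives a convex DP. Its penalties are also dual feasible for the binary problem, whose inner values are no larger.

The Lagrangian relaxation divides each fare among the legs according to multipliers $\lambda\in\Lambda$ and lets the legs decide separately. Its value function $V_t^\lambda$ is a sum of concave, piecewise linear functions of single capacities (BS14, Proposition 4.1). Their slopes are bounded by the largest fare. Each $V^\lambda$ is a supersolution, because the legs can always make the same decision.

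BS14 obtain their best numerical bounds by reoptimizing $\lambda$ at the current capacities along the path of a heuristic. The resulting penalty is not guaranteed to improve on the Lagrangian bound. We obtain a guarantee by reoptimizing at the current *prices* instead. Define
$$
\gamma_t(\lambda)=\min_{x\in X_t}\{\ell_t(x)-V_t^\lambda(x)\}.
$$

**Corollary 4.1.** *Let $\lambda_t\in\Lambda$ be $\mathcal F_t$-measurable and chosen by any rule, which may use $\ell_t$. Construct the anchored penalty with $\theta=1$, $\hat V_0=V_0^{\lambda_0}$ and $\hat V_{t+1}=V_{t+1}^{\lambda_t}$. Then $\gamma_t(\lambda_{t-1})=0$ and, almost surely,*
$$
\mathcal I\le V_0^{\lambda_0}-\sum_{t=1}^T\gamma_t(\lambda_t).
$$

*Proof.* The plane $\ell_t$ is tangent to $V_t^{\lambda_{t-1}}$ at a point of $X_t$, which gives the first claim. By step 2 and the supersolution property,
$$
\max_{Z_t}q_t\le(\mathcal T_tV^{\lambda_t}_{t+1})(u_t)-\ell_t(u_t)\le V_t^{\lambda_t}(u_t)-\ell_t(u_t).
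$$
The right side is zero for $t=0$ and at most $-\gamma_t(\lambda_t)$ for $t\ge1$. Now apply (9) from the appendix. □

Thus we may reoptimize at any times and to any accuracy, provided we accept new multipliers only when $\gamma_t(\lambda_t)\ge0$. Each accepted change lowers the guaranteed bound by $\gamma_t(\lambda_t)$. The test separates across legs. Moreover, $\gamma_t$ is concave in $\lambda$, since $V_t^\lambda$ is a maximum of functions affine in $\lambda$.

## 5. Examples: Limits of the Bounds

### 5.1. The Approximation Error

Let $x_{t+1}=a_t$ lie in the probability simplex of $\mathbb R^M$. Let the $\xi_t$ be independent and uniform on $\{1,\dots,M\}$, and let $r_t$ be coordinate $\xi_t$ of $x_t$ for $t\ge1$. Every feasible nonanticipative policy is optimal, with value $T/M$.

Take $\hat V=0$. Then $\varepsilon_t=\theta$, the penalty vanishes, and $U=T$. Hence
$$
U-V_0=\Bigl(1-\frac1M\Bigr)\frac1\theta\sum_{t=1}^T\varepsilon_t .
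$$
The coefficient $1/\theta$ in (6) therefore cannot be reduced. Other tangent planes would not help, and neither would the nonlinear penalty, since all of them vanish.

### 5.2. The Reference Policy

Let $T=1$, $x_1=a\in[0,1]$ and $\hat\alpha=0$. Let $\xi=1/p$ with probability $p\in(0,1)$ and $\xi=0$ otherwise. Take $r_1(x)=\xi\min(x/\theta,1)$ and $\hat V_1(x)=\xi x/\theta$. Then $V_0=1$, $J(\hat\alpha)=0$ and $\varepsilon_1=0$.

The only gradient penalty is $(\xi-1)a/\theta$. The inner value is $1/\theta$ when $\xi=0$ and $1$ otherwise, so
$$
U-V_0=(1-p)\frac{1-\theta}{\theta}.
$$
Letting $p\to0$ shows that the other coefficient in (6) is also sharp.

### 5.3. The Nonlinear Penalty

Let $T=1$, $x_1=a\in[-1,1]$, $\hat\alpha=0$ and $\theta<1$, with all rewards zero. For a fair sign $\xi$ and $C>0$, take
$$
\hat V_1(x)=-C(1+\xi)(|x|-\theta)^+ .
$$
This approximation is exact on $X_1^\theta$, so the anchored penalty is tight by (6). The nonlinear penalty is $-C\xi(|a|-\theta)^+$. Its gap is $C(1-\theta)/2$, which can be arbitrarily large.

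### 5.4. The Sample Size

Let $x_{t+1}=a_t\in[-1,1]$ and $r_t=\xi_tx_t$ for $t\ge1$. The $\xi_t$ are independent signs with unknown means $\mu_t\in(-1,1)$. The approximation $\hat V_t(x)=\xi_tx$ is exact up to a constant. Theorem 3.2 with $\theta=1$ thus gives a gap of at most $2T/\sqrt N$.

**Proposition 5.1.** *Suppose a method builds a penalty, affine or not, from $N$ draws of each $\xi_t$ (including the actual one) and independent randomization. If the penalty is dual feasible with no slack for every $\mu$, then its gap at $\mu=0$ is at least $T/\sqrt{3N}$.*

*Proof.* The vector $\bar\xi$ of sample means is a complete sufficient statistic for $\mu$. For each fixed sequence $\mathbf a$ of signs, $r(\mathbf a)-\pi(\mathbf a)$ has mean $\sum_t\mu_ta_{t-1}$ for every $\mu$. Completeness gives
$$
\mathbb E[r(\mathbf a)-\pi(\mathbf a)\mid\bar\xi]=\sum_t\bar\xi_ta_{t-1}.
$$
Maximizing over $\mathbf a$ yields $\mathbb E[\mathcal I\mid\bar\xi]\ge\sum_t|\bar\xi_t|$.

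At $\mu=0$ we have $V_0=0$, $\mathbb E[\bar\xi_t^2]=1/N$ and $\mathbb E[\bar\xi_t^4]\le3/N^2$. Hölder's inequality then gives $\mathbb E|\bar\xi_t|\ge1/\sqrt{3N}$. □

## 6. Conclusions

For convex DPs satisfying (A1)–(A3), the guarantees for gradient penalties do not depend on having exact value functions. They extend to concave Lipschitz approximations once the points of linearization are no longer required to follow a policy. The resulting bounds keep convex inner problems, need only local accuracy around a good policy, and can be computed from simulation and arbitrary supergradients.

These are worst-case guarantees. We do not claim that anchoring outperforms the nonlinear penalty, or linearization along a policy, on every instance, and we have not run numerical comparisons. Since every $\theta$ yields a valid bound, one natural next step is to study how best to choose it in applications.

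## Appendix. Proofs for §3

### A.1. Proof of Lemma 3.1

The objective in (3) is measurable and upper semicontinuous on a nonempty compact set. It therefore has a measurable maximizer (Rockafellar and Wets 1998, Theorem 14.37). Let $z_t$ be any such maximizer. For $t=T$ there is nothing more to prove.

For $t<T$ and $z=(x,a)\in L^2(\mathcal F_t)$, let $G(z)=\mathbb E[r_t(z)-\ell_t(x)]$ if $z\in Z_t^\theta$ almost surely, and $G(z)=-\infty$ otherwise. For $y\in L^2(\mathcal F_{t+1})$, let $H(y)=\mathbb E[\hat V_{t+1}(y)]$. Both functionals are concave, and $z_t$ maximizes $G+H\circ F_t$.

The functional $H$ is finite and Lipschitz, and $F_t$ is a continuous affine map between the two spaces. The sum and chain rules for supergradients therefore apply. They give $\delta_t\in\partial H(y_t)$ such that $z_t$ maximizes
$$
G(z)+\mathbb E[\delta_t^\top F_t(z)].
$$
Because $F_t(z)$ is $\mathcal F_t$-measurable, this functional differs from $\mathbb E[q_t(z)]$ by a constant on the domain of $G$.

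A maximizer over $L^2$ of an integral functional with a normal integrand and finite optimal value maximizes the integrand almost surely (Rockafellar and Wets 1998, Theorem 14.60). Applied to $H(y)-\mathbb E[\delta_t^\top y]$, this shows that $\delta_t\in\partial\hat V_{t+1}(y_t)$. Applied to $\mathbb E[q_t(z)]$, it shows that $z_t$ maximizes $q_t$ on $Z_t^\theta$.

Finally, $\|\delta_t\|$ is at most the Lipschitz constant of $\hat V_{t+1}$. In the differentiable case, $\delta_t$ must be the gradient. □

### A.2. Proof of Theorem 3.1

Part (i) follows from §2.3, since the planes have bounded coefficients and the states are affine in the actions.

*A pathwise bound.* Along any feasible action sequence, the terms $\ell_t$ telescope to give
$$
r(\mathbf a)-\pi(\mathbf a)=\hat V_0+\sum_{t=0}^Tq_t(x_t,a_t).
$$
For $z\in Z_t$, the point $(1-\theta)\hat z_t+\theta z$ lies in $Z_t^\theta$. Concavity of $q_t$ thus gives
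$$
\theta q_t(z)+(1-\theta)q_t(\hat z_t)\le\max_{Z_t^\theta}q_t .
$$
Sum over $t$ and maximize over feasible action sequences:
$$
\theta\,\mathcal I+(1-\theta)\bigl(r(\hat\alpha)-\pi(\hat\alpha)\bigr)\le\hat V_0+\sum_{t=0}^T\max_{Z_t^\theta}q_t .\tag{9}
$$
This argument is valid for any affine $\ell_t$ and $\bar\ell_t$ with $\ell_0=\hat V_0$ and $\ell_{T+1}=\bar\ell_{T+1}=0$.

*Part (iii).* By step 2 and (2),
$$
\max_{Z_t^\theta}q_t=r_t(z_t)+\mathbb E_t[\hat V_{t+1}(y_t)]-\ell_t(u_t).\tag{10}
$$
Since $z_t\in Z_t$, the first two terms sum to at most $(\mathcal T_t\hat V_{t+1})(u_t)$. Concavity gives $\ell_t(u_t)\ge\hat V_t(u_t)$. So (10) is at most $\rho_t(u_t)$, and (9) yields (7).

*Part (ii).* We have $V_t-\ell_t\le V_t-\hat V_t$, with equality at $y_{t-1}\in X_t^\theta$. Also
$$
e_t=\sup_{X_t^\theta}(V_t-\ell_t)-(V_t-\ell_t)(y_{t-1}).
$$
Hence $e_t\le\varepsilon_t$.

Taking expectations in (10) gives
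$$
\mathbb E\Bigl[\max_{Z_t^\theta}q_t\Bigr]=\mathbb E[r_t(z_t)+\ell_{t+1}(y_t)-\ell_t(u_t)].\tag{11}
$$
The Bellman equation gives
$$
\mathbb E[r_t(z_t)+V_{t+1}(y_t)]\le\mathbb E[V_t(u_t)].\tag{12}
$$
Consequently, (11) is at most
$$
\mathbb E[(V_t-\ell_t)(u_t)]-\mathbb E[(V_{t+1}-\ell_{t+1})(y_t)].
$$
Sum over $t$. The first term for $t=0$ is $V_0-\hat V_0$, and the second term for $t=T$ is zero. The remaining terms pair up as
$$
(V_t-\ell_t)(u_t)-(V_t-\ell_t)(y_{t-1})\le e_t,\qquad t=1,\dots,T,
$$
where we used $u_t\in X_t^\theta$. Taking expectations in (9) and using (i), we obtain
$$
\theta U+(1-\theta)J(\hat\alpha)\le V_0+\sum_{t=1}^T\mathbb E[e_t].
$$
This is the upper bound in (6). The lower bound is weak duality. □

### A.3. Proof of Corollary 3.1

For a greedy policy,
$$
r_t(\hat z_t)=\rho_t(\hat x_t)+\hat V_t(\hat x_t)-\mathbb E_t[\hat V_{t+1}(\hat x_{t+1})].
$$
Summing gives $J(\hat\alpha)=\hat V_0+\sum_t\mathbb E[\rho_t(\hat x_t)]$. Subtract this from the expectation of (7):
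$$
\theta\bigl(U-J(\hat\alpha)\bigr)\le\sum_{t=0}^T\mathbb E[\rho_t(u_t)-\rho_t(\hat x_t)].
$$
Both $u_t$ and $\hat x_t$ lie in $X_t^\theta$, and they coincide for $t=0$. This proves the first inequality.

For the second, let $Q_t(a)=r_t(\hat x_t,a)+\mathbb E_t[V_{t+1}(F_t(\hat x_t,a))]$, and define $\hat Q_t$ in the same way from $\hat V_{t+1}$. Let $a^*$ maximize $Q_t$, and put $a'=(1-\theta)\hat a_t+\theta a^*$. Then $(\hat x_t,a')\in Z_t^\theta$. Concavity of $Q_t$ and greediness of $\hat a_t$ give
$$
\begin{aligned}
\theta\bigl(V_t(\hat x_t)-Q_t(\hat a_t)\bigr)&\le Q_t(a')-Q_t(\hat a_t)\\
&\le(Q_t-\hat Q_t)(a')-(Q_t-\hat Q_t)(\hat a_t)\le\mathbb E_t[\varepsilon_{t+1}],
\end{aligned}
$$
where $\varepsilon_{T+1}=0$. Summing expectations gives $V_0-J(\hat\alpha)\le\theta^{-1}\sum_t\mathbb E[\varepsilon_t]$. Substitute this into (6) and use $(1-\theta)/\theta^2+1/\theta=1/\theta^2$. □

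### A.4. Proof of Theorem 3.2

Fix $t<T$. Let $\mathcal H_t$ be generated by $\mathcal F_t$ and the auxiliary draws of earlier periods. We use two facts.

(a) Given $\mathcal H_t$, the list $\xi^1,\dots,\xi^N$ is i.i.d. and independent of $K$. All the $z^k$ and $\ell^k$ are functions of $\mathcal H_t$ and the list. Conditional on these, $K$ is uniform.

(b) The point $z^K$ depends only on $\mathcal H_t$, $K$ and the auxiliary draws $\xi^1,\dots,\xi^{K-1}$. Conditional on these, $\xi_{t+1}$ has its usual distribution given $\mathcal F_t$.

*Part (i).* Under a nonanticipative policy, $x_{t+1}$ is $\mathcal H_t$-measurable. By (a), $\ell^K(x_{t+1})-N^{-1}\sum_k\ell^k(x_{t+1})$ has mean zero.

*The dual averaging estimate.* Write $F=F_t$, $L=L_{t+1}$ and $D=D_{t+1}$. On $Z_t^\theta$, define
$$
\Phi_k(z)=k\phi(z)+\sum_{j\le k}\ell^j(F(z))-\frac1{2s}\|F(z)-\hat x_{t+1}\|^2 .
$$
Then $\max\Phi_0=0$, and $z^k$ maximizes $\Phi_{k-1}+\phi$. The quadratic term implies
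$$
(\Phi_{k-1}+\phi)(z)\le(\Phi_{k-1}+\phi)(z^k)-\frac1{2s}\|F(z)-y^k\|^2 .
$$
Add $\ell^k(F(z))=\ell^k(y^k)+(\delta^k)^\top(F(z)-y^k)$ to both sides, and use $Ld-d^2/(2s)\le sL^2/2$. This gives
$$
\max\Phi_k\le\max\Phi_{k-1}+\phi(z^k)+\ell^k(y^k)+sL^2/2 .
$$
Since $\|F(z)-\hat x_{t+1}\|\le\theta D$ on $Z_t^\theta$, we also have $\Phi_N\ge Nq_t-\theta^2D^2/(2s)$. Summing over $k$ and substituting the value of $s$ yields
$$
\max_{Z_t^\theta}q_t\le\frac1N\sum_{k=1}^N\{\phi(z^k)+\ell^k(y^k)\}+\frac{\theta LD}{\sqrt N}.
$$
By (a), the average has the same expectation as its $K$th term. Hence
$$
\mathbb E\Bigl[\max_{Z_t^\theta}q_t\Bigr]\le\mathbb E[r_t(z_t)+\ell_{t+1}(y_t)-\ell_t(u_t)]+\frac{\theta L_{t+1}D_{t+1}}{\sqrt N}.\tag{13}
$$
In period $T$, (11) holds without an error term.

*Part (ii).* Inequality (9) still holds, and (12) holds by (b). The summation in Appendix A.2 uses only (9), (11), (12) and the definition of $e_t$. Replacing (11) by (13) gives
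$$
\theta U+(1-\theta)J(\hat\alpha)\le V_0+\sum_{t=1}^T\mathbb E[e_t]+\theta\kappa ,
$$
as required.

*Part (iii).* Now $\ell_t\ge\hat V_t$, with equality at $y_{t-1}$, so $e_t\le\varepsilon_t$ as before. By (b),
$$
\mathbb E[r_t(z_t)+\hat V_{t+1}(y_t)]\le\mathbb E[(\mathcal T_t\hat V_{t+1})(u_t)].
$$
The expectation on the right of (13) is therefore at most $\mathbb E[\rho_t(u_t)]$. Combining this with (9) completes the proof. □
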